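# Topological Convergence of Global Multiobjective Search for Tame and Generic Maps

Claude

*Autonomous unpublished manuscript*

**Abstract** Lovison, extending a theorem of Stephens and Baritompa, proved that on a sufficiently rich class of vector functions an algorithm always approaches at least one Pareto optimum if and only if it always samples densely. We find the exact hypothesis on the class under which this holds, and we strengthen the conclusion for tame and generic maps. On a cube of any dimension, and for any number of objectives, one rule turns increasingly accurate values at any dense sequence of points into polyhedral sets. These sets are eventually images of the whole global Pareto set under homeomorphisms of the cube that tend to the identity. The rule works for every continuous map definable in an exponentially bounded o-minimal structure, however degenerate, and for an open dense set of smooth maps. For regular Denjoy–Carleman classes and at least two objectives we obtain a dichotomy. In the quasianalytic case the same convergence is achieved with samples confined to an arbitrarily small ball. Otherwise dense sampling is necessary, and yet no algorithm converges to every Pareto set, even in Hausdorff distance. Algorithms are deterministic rules acting on sampled information, and no rate or arithmetic cost is claimed.

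**Keywords** Multiobjective optimization · global optimization · topological convergence · o-minimal structures · quasianalytic classes

**Mathematics Subject Classification** 90C26 · 90C29 · 03C64 · 26E10

## 1 Introduction

Stephens and Baritompa [21] showed that an algorithm which finds the global optimum of every function in a sufficiently rich class must sample the whole domain densely. Versions for stochastic algorithms are in [21,16,19]. Lovison [14, Theorem 8] extended the deterministic statement to several objectives: dense sampling is equivalent to *seeing* the Pareto set, that is, to approaching at least one of its points.

Seeing is a weak requirement for a set which is usually infinite and may have many components. The stronger results known to us need more information or more regularity. For good maps of the plane, Lovison [14, Proposition 9 and Theorem 10] uses a Lipschitz constant of the Jacobian determinant to enclose the singular set, and approximates it by a homeomorphic polygonal curve. Related multiobjective methods are studied in [13,15]. Topologically correct approximations are available for regular zero sets [17,2] and for singular plane curves given by integer polynomials [3]. These results do not give the topology of the global Pareto set of a degenerate map known only through its values. That set need not be closed, and it can jump under arbitrarily small perturbations.

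We improve the theorem of [14] in three ways.

- We replace sufficient richness by a condition which is necessary and sufficient (Theorem 3).
- For continuous *tame* maps on a cube, and for an open dense set of smooth maps, we show that dense sampling yields the entire Pareto set up to a small homeomorphism of the domain (Theorem 9). The same holds for the singular set, the critical set and the local optima. Tame maps include all semialgebraic and all analytic ones, with no transversality condition. On rich classes of these maps, seeing one optimum and recovering the whole set therefore require exactly the same sampling (Corollary 10).
- On the scale of regular Denjoy–Carleman classes, with at least two objectives, dense sampling is either unnecessary or insufficient for recovering every Pareto set. The threshold is quasianalyticity (Theorem 11).

The main new step is Proposition 5. It covers the continuous tame maps by countably many compact sets, on each of which the Pareto set moves continuously and keeps its topology. It is an infinite-dimensional relative of Hardt's triviality theorem [10].

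Several ideas are borrowed. Reading the truth of a formula from a cylindrical decomposition goes back to Collins [4]. Keeping the first hypothesis compatible with the data is Gold's identification by enumeration [7], and deducing stability from compactness and uniqueness is Tikhonov's principle [22]. Analyticity was used for global convergence in one variable by Yarotsky [23]. The o-minimality of generic smooth functions is due to Grigoriev [9] and Le Gal [12].

Our results concern what can be inferred from samples. We do not obtain a stopping test, or the quadratic error estimate of [13,14].

## 2 Setting, definitions and known results

- Let $I=[0,1]$ and $W=I^n$, and let $m\geqslant1$ be the number of objectives, which are to be maximized.
- $C(W,\mathbb R^m)$ carries the uniform norm $\|\cdot\|$, and $C^\infty(W,\mathbb R^m)$ its usual Fréchet topology.
- A *polyhedral set* is a union of open simplices of a finite triangulation of $W$.

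### 2.1 Optimal and critical sets

Let $f\in C(W,\mathbb R^m)$. Inequalities between vectors are componentwise.

- A point $y$ *dominates* $x$ if $f(y)\geqslant f(x)$ and $f(y)\neq f(x)$. The set $\theta_{op}(f)$ of *global Pareto optima* consists of the non dominated points. It contains the maximizers of $\sum_if_i$, so it is not empty.
- $\theta_{loc}(f)$ is the set of points that are non dominated in some neighborhood.
- $\Sigma(f)$ is the set of points $x$ such that
$$\exists\lambda\ (|\lambda|=1)\ \ \forall\varepsilon>0\ \ \exists\delta>0\ \ \forall y\in W:\quad |y-x|<\delta\ \Rightarrow\ |\lambda\cdot(f(y)-f(x))|\leqslant\varepsilon|y-x| .$$
The set $\theta(f)$ is defined in the same way with $\lambda\geqslant0$. For $f$ of class $C^1$ these are the singular set $\{\operatorname{rank}Df<m\}$ and Smale's Pareto critical set [20], in its multiplier form.

The letter $A$ stands for any of $\Sigma,\theta,\theta_{loc},\theta_{op}$. Each condition $x\in A(f)$ is expressed by a *formula* $\Phi_A(x)$ that does not depend on $f$. Here a formula is built from sign conditions by Boolean connectives and quantifiers over $I$. The sign conditions bear on rational polynomials in the variables and in the values of $f$ at $n$-tuples of variables. For $\Sigma$ and $\theta$, square the norms and write $\lambda_i=2z_i-1$ with $z_i\in I$.

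### 2.2 Tame maps

An expansion of the real field is *o-minimal* if each definable subset of $\mathbb R$ is a finite union of points and intervals [5]. Real parameters are allowed. It is *exponentially bounded* if each definable function $\mathbb R\to\mathbb R$ is bounded near $+\infty$ by some iterate $\exp_q$ of the exponential. Polynomially bounded structures are a special case.

We call a map *tame* if it is definable in some exponentially bounded o-minimal structure. The structure may depend on the map. One example is $\mathbb R_{\mathrm{an},\exp}$ [6], which defines all semialgebraic maps, all maps analytic near $W$, and smooth bump functions.

Put $\omega_q(\rho)=1/\exp_q(1/\rho)$ for $0<\rho\leqslant\frac12$. A map $g$ *has modulus $q$* if, for all such $\rho$,
$$|x-y|\leqslant\omega_q(\rho)\ \Rightarrow\ |g(x)-g(y)|\leqslant\rho .$$
The following facts hold in every exponentially bounded o-minimal structure.

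- **(T1)** Finitely many definable subsets of $\mathbb R^N$ are unions of cells of one definable cylindrical cell decomposition [5, Chapter 3].
- **(T2)** Let $K$ be a triangulation of $W$, and let finitely many definable subsets of $W$ be given. There are a subdivision $K'$ of $K$ and a definable homeomorphism $\tau$ of $W$, mapping each simplex of $K$ into itself, such that the preimage under $\tau$ of each given set is a union of open simplices of $K'$ [1].
- **(T3)** If $\psi:(0,\frac12]\to(0,\infty)$ is definable and nondecreasing, then $\psi>\omega_q$ for all large $q$. Near $0$ this is exponential boundedness, and away from $0$ it follows from $\omega_q(\frac12)\to0$. In particular, a continuous definable map on a compact set has modulus $q$ for all large $q$.

We also use the theorem of Rolin, Speissegger and Wilkie [18, Theorems 5.2 and 5.4], with their axioms written in terms of germs.

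- **(T4)** For each $p$, let $\mathscr G_p$ be an algebra of smooth germs at $0\in\mathbb R^p$ containing the polynomials. Assume that:
  1. the family is closed under composition, partial derivatives and implicit functions;
  2. a germ in $\mathscr G_p$ with zero Taylor series is zero;
  3. a germ in $\mathscr G_p$ whose Taylor series is divisible by $x_i$ belongs to $x_i\mathscr G_p$;
  4. each germ has a representative $u$ which is *locally in $\mathscr G$*, meaning that $u(b+\cdot)\in\mathscr G_p$ for every $b$ in its open domain.

  Then the restrictions to compact boxes of the functions locally in $\mathscr G$ are definable in one polynomially bounded o-minimal structure.

### 2.3 Denjoy–Carleman classes

- A positive sequence $M=(M_k)$ is *regular* if $1=M_0\leqslant M_1$ and $M_k/k!$ is logarithmically convex.
- $\mathscr B_i$ is the set of restrictions to $W$ of the smooth maps $f:(-\frac1i,1+\frac1i)^n\to\mathbb R^m$ with $|\partial^\alpha f|\leqslant i^{|\alpha|+1}M_{|\alpha|}$ for all $\alpha$. These sets increase with $i$, and they are compact in $C(W,\mathbb R^m)$ by the Arzelà–Ascoli theorem.
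- The Denjoy–Carleman class is $C^M=\bigcup_i\mathscr B_i$. It is a vector space containing the polynomial maps, so membership gives no bound on any derivative.
- The class is *quasianalytic* if $\sum_kM_k/M_{k+1}=\infty$. In that case its members are tame [18]. Moreover, two members that agree on a nonempty open subset of $W$ agree on $W$, by the Denjoy–Carleman theorem [11, Theorem 1.3.8] applied along segments.

The choice $M_k=k!$ gives the analytic maps. The choice $M_k=k!\prod_{i\leqslant k}\log^s(i+e)$, $s\geqslant0$, is quasianalytic exactly for $s\leqslant1$.

### 2.4 Convergence of algorithms

An *algorithm* is a deterministic rule which chooses the sample $x_{k+1}$, and possibly an output $S_k\subseteq W$, from local information on $f$ at $X_k=\{x_1,\dots,x_k\}$, in the sense of [21,14]. Thus, if $g=f$ on an open set containing $X_k$, the runs on $f$ and $g$ have the same first $k+1$ samples and the same first $k$ outputs. We write $X_f$ for the set of all samples.

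- The algorithm *sees* $\theta_{op}(f)$ if $\overline{X_f}$ meets $\overline{\theta_{op}(f)}$.
- It *strictly localizes* $\theta_{op}(f)$ if $d_{\mathscr H}(S_k,\theta_{op}(f))\to0$, where $d_{\mathscr H}$ is the Hausdorff distance between the closures.
- It *topologically localizes* $\theta_{op}(f)$ if, for all large $k$, there are homeomorphisms $\varphi_k$ of $W$ with
$$\varphi_k(\theta_{op}(f))=S_k,\qquad\|\varphi_k-\mathrm{id}\|\to0 .$$

The last property implies strict localization, and it makes $S_k$ homeomorphic to $\theta_{op}(f)$ for large $k$.

In [14] seeing is phrased through the outputs. A restriction such as $S_k\subseteq X_k$ is then needed, since $S_k=W$ would always qualify. For such outputs that notion implies ours.

The algorithms of Sections 5 and 6 use only *approximate values*: vectors $y$ with $|y-f(x)|\leqslant\delta$ for a known tolerance $\delta>0$. Their guarantees hold for all admissible answers. They may sample in finite batches, repeating the last output in between.

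## 3 The classes that require dense sampling

A nonempty class $\mathscr F\subseteq C(W,\mathbb R^m)$ is *sufficiently rich* [21,14] if each member can be modified within $\mathscr F$, inside any neighborhood of any point, so as to take any prescribed value at that point. We use a weaker property.

DEFINITION 1 *A nonempty class $\mathscr F\subseteq C(W,\mathbb R^m)$ is* Pareto rich *if for every $f\in\mathscr F$ and every nonempty open $U\subseteq W$ there is $g\in\mathscr F$ with $g=f$ on $W\setminus U$ and $\theta_{op}(g)\subseteq U$.*

A sufficiently rich class is Pareto rich: prescribe a value that exceeds $\max f_i$ in every component. The smooth maps with values in $(0,1)^m$ form a Pareto rich class which is not sufficiently rich.

THEOREM 2 (LOVISON [14]) *On a sufficiently rich class, seeing the Pareto optima of all members is equivalent to sampling densely on all members.*

The exact form of this statement is the following.

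THEOREM 3 *For a nonempty class $\mathscr F\subseteq C(W,\mathbb R^m)$ the following are equivalent:*

*(a) $\mathscr F$ is Pareto rich;*

*(b) an algorithm sees $\theta_{op}(f)$ for all $f\in\mathscr F$ if and only if $\overline{X_f}=W$ for all $f\in\mathscr F$.*

*Under (a), an algorithm that strictly localizes $\theta_{op}(f)$ for all $f\in\mathscr F$ also samples densely on all of them, whatever the form of its outputs.*

*Proof* Dense sampling always implies seeing. Assume (a), and suppose that $X_f$ misses a nonempty open set $U$. Take nonempty open sets $U_1,U_2$ with disjoint closures contained in $U$, and let $g_1,g_2$ be given by Definition 1. Each $g_i$ equals $f$ on the open set $W\setminus\overline{U_i}\supseteq X_f$, so the three runs coincide. The algorithm does not see $\theta_{op}(g_1)\subseteq U_1$, and its outputs cannot converge to both $\theta_{op}(g_1)$ and $\theta_{op}(g_2)$. This proves (b) and the last assertion.

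Suppose now that (a) fails for $f$ and $U$. Then each $g\in\mathscr F$ equal to $f$ on $W\setminus U$ has a Pareto optimum in $W\setminus U$. In particular, this set is not empty. Let the algorithm follow a dense sequence of $W\setminus U$ while the observed values agree with $f$, and switch to a dense sequence of $W$ at the first disagreement.

If the switch occurs on $g$, the algorithm sees $\theta_{op}(g)$. If it does not, then $g=f$ on $W\setminus U=\overline{X_g}$ by continuity, and again the algorithm sees $\theta_{op}(g)$. On $f$ it never enters $U$, so (b) fails. □

This proof is valid on any compact manifold of positive dimension. Under dense sampling the non dominated samples also see the Pareto set in the sense of [14]. Indeed, a sample maximizing $\sum_if_i$ on $X_k$ is non dominated in $X_k$, and such samples accumulate only at maximizers of $\sum_if_i$. So Theorem 3 contains Theorem 2.

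## 4 Structural stability of Pareto sets

A surrogate close to $f$ need not have a Pareto set close to that of $f$. Already for one objective, a tie between two maxima is destroyed by most perturbations. We shall therefore look for surrogates in compact families which preserve the relevant ties, and we show that countably many families are enough.

### 4.1 Closed families of sign patterns

For $u\in C(I^N,\mathbb R^r)$ consider the sentences
$$Q_1x_1\in I\ \cdots\ Q_Nx_N\in I:\quad B\big(\operatorname{sign}u_1(x),\dots,\operatorname{sign}u_r(x)\big),\tag{1}$$
where each $Q_i$ is $\forall$ or $\exists$ and $B$ is a Boolean condition.

LEMMA 4 *There is a countable family $\mathscr D_{N,r}$ of closed subsets of $C(I^N,\mathbb R^r)$ which covers the continuous tame maps, and on each member of which every sentence (1) has a constant truth value.*

*Proof* A *scheme* is a finite rooted tree, with all leaves at level $N$, of the following form. Each node $c$ of level less than $N$ has an integer $s(c)\geqslant1$. Its children are *graphs* numbered $0,\dots,s(c)$ and *bands* numbered $1,\dots,s(c)$. Each leaf $c$ carries a vector $\epsilon(c)\in\{-1,0,1\}^r$. There are countably many schemes.

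Let $d(c)$ be the number of bands on the path from the root to $c$, including $c$. Put $O_c=(0,1)^{d(c)}$ and $O_c^\rho=[\rho,1-\rho]^{d(c)}$. A *realization* of the scheme assigns to each non leaf node continuous functions
$$0=\xi_{c,0}<\xi_{c,1}<\dots<\xi_{c,s(c)}=1\qquad\text{on }O_c .$$
It determines maps $\pi_c:O_c\to I^\ell$, where $\ell$ is the level of $c$. The map at the root is trivial, and the maps of the $i$-th graph and of the $i$-th band above $c$ are
$$t\mapsto\big(\pi_c(t),\xi_{c,i}(t)\big),\qquad(t,t')\mapsto\big(\pi_c(t),(1-t')\xi_{c,i-1}(t)+t'\xi_{c,i}(t)\big).\tag{2}$$

Given a scheme and an integer $q$, let $D$ be the set of all $u$ for which some realization satisfies the following, at all relevant nodes and for all $0<\rho\leqslant\frac12$:

(i) $\xi_{c,i}-\xi_{c,i-1}\geqslant\omega_q(\rho)$ on $O_c^\rho$;

(ii) $|\xi_{c,i}(t)-\xi_{c,i}(\tilde t)|\leqslant\rho$ whenever $t,\tilde t\in O_c^\rho$ and $|t-\tilde t|\leqslant\omega_q(\rho)$;

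(iii) at a leaf $c$, we have $u_i\circ\pi_c=0$ if $\epsilon_i(c)=0$, and $\epsilon_i(c)\,u_i\circ\pi_c\geqslant\omega_q(\rho)$ on $O_c^\rho$ otherwise.

These sets $D$ form the family $\mathscr D_{N,r}$.

*Each $D$ is closed.* Let $u^\nu\in D$ converge uniformly to $u$, with realizations $\xi^\nu$. By (ii), the functions $\xi^\nu_{c,i}$ are equicontinuous on each compact subset of $O_c$. Along a subsequence they all converge locally uniformly to continuous functions $\xi_{c,i}$. Conditions (i) and (ii) pass to the limit, and (i) keeps the limit functions strictly ordered. So $\xi$ is a realization. By (2), $\pi_c^\nu\to\pi_c$ pointwise. Hence $u^\nu\circ\pi^\nu_c\to u\circ\pi_c$ pointwise, and (iii) passes to the limit.

*Truth is constant on $D$.* Give each leaf the truth value $B(\epsilon(c))$. Give a node of level $\ell<N$ the conjunction or the disjunction of the values of its children, according as $Q_{\ell+1}$ is $\forall$ or $\exists$. For every $t\in O_c$, the points (2) fill the segment $\{\pi_c(t)\}\times I$, and every child contributes at least one point.

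By (iii) and downward induction, the value of $c$ is the truth value of $Q_{\ell+1}x_{\ell+1}\cdots Q_Nx_N\,B$ at $\pi_c(t)$, for every $t\in O_c$. So the truth value of (1) is the value of the root, which depends only on the scheme.

*Tame maps are covered.* Let $u$ be continuous and tame. Apply (T1) to $I^N$ and to the sets on which the $u_i$ have given signs. The cells contained in $I^N$ and their projections give a scheme and a definable realization, with $\pi_c$ parametrizing the cell $c$ and $\operatorname{sign}u\circ\pi_c=\epsilon(c)$ at the leaves. Consider the following functions of $\rho$:

- the minimum of $\xi_{c,i}-\xi_{c,i-1}$ on $O_c^\rho$;
- the supremum of the $\delta\leqslant1$ such that $\xi_{c,i}$ varies by at most $\rho$ between points of $O^\rho_c$ at distance at most $\delta$;
- the minimum of $|u_i\circ\pi_c|$ on $O_c^\rho$, when $c$ is a leaf and $\epsilon_i(c)\neq0$.

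They are finitely many, definable and nondecreasing, and they are positive by compactness. By (T3) one $\omega_q$ lies below all of them, which gives (i)–(iii). □

### 4.2 Stability on compact families

PROPOSITION 5 *There are compact sets $\mathscr C_1,\mathscr C_2,\ldots\subseteq C(W,\mathbb R^m)$, covering all continuous tame maps, with the following property. If $g_k\in\mathscr C_j$ and $g_k\to f$ uniformly, there are homeomorphisms $\varphi_k$ of $W$ such that $\|\varphi_k-\mathrm{id}\|\to0$ and*
$$\varphi_k(A(f))=A(g_k)\qquad\text{for }A=\Sigma,\theta,\theta_{loc},\theta_{op}.$$

*Proof* Let $T\subseteq\mathbb R^v$ be a union of closed faces of the standard simplex, and let $P_A\subseteq T$ be four unions of open faces. There are countably many such data. Membership of a point of $T$ in $P_A$ is a condition on the signs of its coordinates. For continuous $g:W\to\mathbb R^m$ and $h:W\to T$, consider the sentence
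$$\forall x\in W\quad\bigwedge_A\big[\,x\in A(g)\iff h(x)\in P_A\,\big].\tag{3}$$
Substitute the formulas $\Phi_A$ and move all quantifiers to the front. Then (3) takes the form (1), for a map $u[g,h]\in C(I^N,\mathbb R^r)$ whose components are fixed polynomials in the variables and in values of $g$ and $h$. The map $(g,h)\mapsto u[g,h]$ is continuous for the uniform norms.

Let $H_q$ be the set of homeomorphisms $h:W\to T$ such that $h$ and $h^{-1}$ have modulus $q$. It is compact. Indeed, the Arzelà–Ascoli theorem applies to the maps and to their inverses, and the two limits are inverse to each other. For each $D\in\mathscr D_{N,r}$ on which our sentence is true, put
$$\Gamma=\big\{(g,h)\ \big|\ \|g\|\leqslant q,\ g\text{ has modulus }q,\ h\in H_q,\ u[g,h]\in D\big\}.$$
This is a closed subset of a compact set. Each $(g,h)\in\Gamma$ satisfies $A(g)=h^{-1}(P_A)$ for all four sets. Let the $\mathscr C_j$ be the projections on the first factor of the countably many sets $\Gamma$.

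Let $f$ be continuous and tame. The sets $A(f)$ are definable. By (T2), followed by a simplicial isomorphism, there are $T$, $P_A$ and a homeomorphism $h:W\to T$, definable in the same structure, such that $(f,h)$ satisfies (3). The map $u[f,h]$ is tame, so it lies in some $D\in\mathscr D_{N,r}$, and the sentence is true on $D$ by Lemma 4. By (T3), $(f,h)\in\Gamma$ for large $q$. Thus the $\mathscr C_j$ cover the continuous tame maps.

Finally, let $(g_k,h_k)\in\Gamma$ and $g_k\to f$. By compactness, the fibre $\Gamma_f=\{h\mid(f,h)\in\Gamma\}$ is nonempty and contains all cluster points of $(h_k)$. So there are $h_k'\in\Gamma_f$ with $\|h_k-h'_k\|\to0$. Put $\varphi_k=h_k^{-1}\circ h'_k$. Then $\varphi_k(A(f))=h_k^{-1}(P_A)=A(g_k)$. Moreover
$$|\varphi_k(x)-x|=\big|h_k^{-1}(h'_k(x))-h_k^{-1}(h_k(x))\big|$$
tends to zero uniformly, because all $h_k^{-1}$ have modulus $q$. □

### 4.3 Generic smooth maps

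Grigoriev's preprint [9] gives o-minimality for generic smooth functions of several variables. We also need a growth bound. The argument of Le Gal [12] for one variable provides it, and we carry out that argument in several variables.

LEMMA 6 *For $f$ in a residual subset of the Fréchet space $C^\infty(\mathbb R^n,\mathbb R^m)$, the restriction $f|_W$ is tame.*

*Proof* For distinct points $x^1,\dots,x^s$, let $J_k\in\mathbb R^{D_k}$ list the Taylor coefficients of $f$ of order at most $k$ at these points. Let $Z\subseteq\mathbb R^{D_k}$ be an algebraic set defined over $\mathbb Q$ with $\dim Z<D_k-ns$. The condition that $J_k\notin Z$ on a given compact set of configurations is open. It is dense by the multijet transversality theorem [8, Chapter II, Theorem 4.13].

Intersecting countably many such conditions gives a residual set of maps $f$ for which, at all configurations and for all $k$,
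$$\operatorname{trdeg}_{\mathbb Q}\mathbb Q(J_k)\geqslant D_k-ns .\tag{4}$$
Fix such an $f$. Let $\mathscr G$ be the smallest family of germs at the origin which contains the real polynomials and the components of all $f(x+\cdot)$, and is closed under three operations:

- *composition*, giving $u(v_1-v_1(0),\dots,v_p-v_p(0))$;
- *division*, giving $(u-u|_{x_i=0})/x_i=\int_0^1\partial_iu(x_1,\dots,tx_i,\dots,x_p)\,dt$;
- *implicit solution*, giving, when $\partial_pu(0)\neq0$, the germ $w$ with $w(0)=0$ and $u(x',w(x'))=u(0)$.

We check the hypotheses of (T4). Sums and products are compositions with polynomials. The derivative $\partial_iu$ is obtained from $(u(x+ye_i)-u(x))/y$ by setting $y=0$. This gives hypothesis 1.

Hypothesis 4 follows by induction on the operations. At a nearby point $b$, the result of an operation is, up to an additive constant, the same operation applied to translated germs. The only exception is division at a point with $b_i\ne0$. There one multiplies the translated numerator by $1/(b_i+x_i)$, which lies in $\mathscr G$ by implicit solution of a polynomial equation.

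Hypothesis 3 follows from hypothesis 2 applied to $u|_{x_i=0}$. It remains to prove hypothesis 2.

Write a germ of $\mathscr G$ as $E(h)$. Here $h=(f(x^1+\cdot),\dots,f(x^s+\cdot))$ with distinct $x^i$, and $E$ is a finite sequence of operations involving a finite list $a$ of real constants. Put $K_k=\mathbb Q(a,J_k)$. By induction on $E$, the following holds for all large $k_0$. The germ $E(h')$ is defined for every smooth $h'$ with the same $k_0$-jet as $h$, and each of its Taylor coefficients is a fixed polynomial over $K_{k_0}$ in the coefficients of $h'$ of order greater than $k_0$. Only implicit solution introduces a denominator, namely $\partial_pu(0)$, and this is a fixed nonzero element of $K_{k_0}$ once $k_0$ is large.

The integers $D_k-\operatorname{trdeg}_{\mathbb Q(a)}K_k$ are nondecreasing in $k$, and they are bounded by (4). Take $k_0$ so large that they are constant for $k\geqslant k_0$. Then the coefficients of $h$ of order greater than $k_0$ are algebraically independent over $K_{k_0}$. If $E(h)$ has zero Taylor series, the polynomials above therefore vanish identically. So $E(h')$ has zero Taylor series for every $h'$ with the same $k_0$-jet.

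Choose polynomial maps $h^\nu$ with this $k_0$-jet which converge to $h$, with all derivatives, near $0$. By induction on $E$, there is a fixed ball on which the $E(h^\nu)$, for large $\nu$, are analytic and converge with all derivatives to $E(h)$. For division, use the integral formula. For implicit solution, take a box on which $\partial_pu\neq0$ and on whose top and bottom faces $u-u(0)$ has opposite signs. The same box then serves for the approximants.

Each $E(h^\nu)$ is analytic on the ball and has zero Taylor series at $0$, so it vanishes there. Hence $E(h)=0$, and (T4) applies. □

PROPOSITION 7 *Let $\mathscr O$ be the union of the interiors, in $C^\infty(W,\mathbb R^m)$, of the sets $\mathscr C_j\cap C^\infty(W,\mathbb R^m)$. Then $\mathscr O$ is open and dense.*

*Proof* The sets $\{f\in C^\infty(\mathbb R^n,\mathbb R^m)\mid f|_W\in\mathscr C_j\}$ are closed. By Lemma 6 and Proposition 5 they cover a residual set. Their boundaries are nowhere dense, so the union of their interiors is dense by Baire's theorem. Restriction to $W$ is a continuous linear surjection between Fréchet spaces, hence it is open. It maps this union onto a dense set contained in $\mathscr O$. □

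We denote by $\mathscr T$ the union of $\mathscr O$ and the class of all continuous tame maps $W\to\mathbb R^m$.

## 5 A topologically convergent algorithm in every dimension

The output rule below uses a fixed list $\mathscr K_1,\mathscr K_2,\dots$ of sets of continuous tame maps. Each $\mathscr K_j$ must be contained in some $\mathscr C_i$, and their union must contain the polynomial maps. All selections are fixed once and for all, so that the rule is deterministic.

---

**Algorithm 1** *Polyhedral reconstruction of the Pareto set*

**for** $k=1,2,\dots$ **do**

1. Receive finitely many new data $(x,y,\delta)$ with $|y-f(x)|\leqslant\delta$.
2. Let $V_k$ be the set of $g\in C(W,\mathbb R^m)$ with $|y-g(x)|\leqslant\delta$ for all data received so far.
3. Let $j_k$ be the least $j$ with $\mathscr K_j\cap V_k\neq\emptyset$, and select $g_k\in\mathscr K_{j_k}\cap V_k$.
4. Select a homeomorphism $\psi_k$ of $W$, with $\|\psi_k-\mathrm{id}\|\leqslant1/k$, which makes the four sets $\psi_k(A(g_k))$ polyhedral.
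5. Output these four sets, and in particular $S_k=\psi_k(\theta_{op}(g_k))$.

**end for**

---

### 5.1 Analysis of the algorithm

Step 3 is possible because $V_k$ contains a polynomial map interpolating $f$. Step 4 is possible by (T2), applied to a triangulation of mesh at most $1/k$.

LEMMA 8 *If some $\mathscr K_j$ meets every $V_k$, then $j_k$ is eventually constant. If in addition $g_k\to f$ uniformly, then for large $k$ there are homeomorphisms of $W$, tending uniformly to the identity, which carry the four sets $A(f)$ simultaneously onto the four outputs.*

*Proof* The sets $V_k$ decrease, so $j_k$ is nondecreasing, and it is bounded by $j$. Hence $g_k$ lies in one $\mathscr C_i$ for all large $k$. If $g_k\to f$, Proposition 5 gives homeomorphisms $\varphi_k$, and $\psi_k\circ\varphi_k$ has the required properties. □

THEOREM 9 *For all $n,m\geqslant1$ there is one output rule with the following property. Let $f$ be any continuous tame map, or any member of the open dense set $\mathscr O\subseteq C^\infty(W,\mathbb R^m)$. Let $(x_k)$ be any dense sequence in $W$, and let the rule receive approximate values of $f$ at $x_k$ with tolerances $\delta_k\to0$. Then its outputs are polyhedral sets which topologically localize $\theta_{op}(f)$. The same homeomorphisms carry $\Sigma(f)$, $\theta(f)$ and $\theta_{loc}(f)$ onto the corresponding outputs.*

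*Proof* Run Algorithm 1 with one datum per stage, taking for $\mathscr K_j$ the tame members of $\mathscr C_j$.

If $f$ is tame, it belongs to some $\mathscr K_j$ and to every $V_k$. If $f\in\mathscr O$, choose $j$ such that $\mathscr C_j$ contains a $C^\infty$ neighborhood of $f$. Fix $k$ and take polynomial maps converging to $f$ in $C^\infty$. Correct them by fixed Lagrange polynomials so that they interpolate $f$ on $X_k$. The corrected maps still converge to $f$, so they eventually lie in $\mathscr K_j\cap V_k$.

In both cases Lemma 8 shows that the $g_k$ eventually stay in one compact set. Let $g$ be a cluster point. The sets $V_k$ are closed and decreasing, so $g$ belongs to all of them, and $|g(x_k)-f(x_k)|\leqslant2\delta_k$ for all $k$. Every point of $W$ is the limit of a subsequence of $(x_k)$, hence $g=f$. Thus $g_k\to f$, and Lemma 8 concludes the proof. □

The rule is given no Lipschitz constant, and it is not told in which structure $f$ is definable. We obtain the following strengthening of Theorem 2.

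COROLLARY 10 *Let $\mathscr F\subseteq\mathscr T$ be Pareto rich. For a sampling algorithm the following are equivalent:*

*(a) it sees $\theta_{op}(f)$ for all $f\in\mathscr F$;*

*(b) $\overline{X_f}=W$ for all $f\in\mathscr F$;*

*(c) it can be equipped with outputs which strictly localize $\theta_{op}(f)$ for all $f\in\mathscr F$;*

*(d) it can be equipped with polyhedral outputs which topologically localize $\theta_{op}(f)$ for all $f\in\mathscr F$.*

*Proof* Theorem 3 gives (a)⇔(b) and (c)⇒(b). Theorem 9 gives (b)⇒(d), and (d)⇒(c) is immediate. □

The corollary applies to the continuous semialgebraic maps, to the smooth maps definable in $\mathbb R_{\mathrm{an},\exp}$, and to the class of all continuous tame maps. Each of these is sufficiently rich, because one can add tent functions or smooth bumps.

## 6 Dense sampling is either unnecessary or insufficient

THEOREM 11 *Let $M$ be regular and $m\geqslant2$.*

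*(a) Suppose that $\sum_kM_k/M_{k+1}=\infty$. For each nonempty open $U\subseteq W$ there is an algorithm which samples only in $U$ and topologically localizes $\theta_{op}(f)$ for all $f\in C^M$. There is also an algorithm which, for all $f\in C^M$, topologically localizes $\theta_{op}(f)$ and has $\overline{\theta_{op}(f)}$ as the set of cluster points of its sample sequence. Both use only approximate values and have polyhedral outputs.*

*(b) Suppose that $\sum_kM_k/M_{k+1}<\infty$. Every algorithm which sees $\theta_{op}(f)$ for all $f\in C^M$ samples densely on all of them. No algorithm strictly localizes $\theta_{op}(f)$ for all $f\in C^M$. No algorithm has outputs eventually homeomorphic to $\theta_{op}(f)$ for all $f\in C^M$.*

*Proof of (a)* Let the $\mathscr K_j$ enumerate the sets $\mathscr B_i\cap\mathscr C_l$. They consist of tame maps and cover $C^M$.

At stage $k$, let a nonempty open set $U_k\subseteq W$ be given. There are a finite nonempty set $Y_k\subseteq U_k$ and a number $\delta_k>0$ such that
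$$g,g'\in\mathscr B_k,\quad|g-g'|\leqslant2\delta_k\text{ on }Y_k\quad\Longrightarrow\quad\|g-g'\|<1/k .\tag{5}$$
Indeed, the pairs in $\mathscr B_k\times\mathscr B_k$ with $\|g-g'\|\geqslant1/k$ form a compact set. By quasianalyticity it is covered by the open sets $\{|g(x)-g'(x)|>2\delta\}$, with $x\in U_k$ and $\delta>0$. A finite subcover gives $Y_k$ and $\delta_k$.

Sample $f$ on $Y_k$ with tolerance $\delta_k$, and run Algorithm 1. The map $f$ belongs to some $\mathscr K_j$, so $j_k$ is eventually constant. Hence $f$ and $g_k$ both lie in $\mathscr B_k$ for large $k$, and (5) gives $\|g_k-f\|<1/k$. By Lemma 8 the outputs topologically localize $\theta_{op}(f)$, however the $U_k$ are chosen.

The choice $U_k=U$ gives the first algorithm. For the second, put $S_0=W$, let $U_k$ be the open $1/k$-neighborhood of $S_{k-1}$, and add to $Y_k$ a finite $1/k$-net of $S_{k-1}$. Then $d_{\mathscr H}(Y_k,S_{k-1})\leqslant1/k$, so $d_{\mathscr H}(Y_k,\theta_{op}(f))\to0$. Since each $Y_k$ is finite, the cluster points of the sample sequence form $\overline{\theta_{op}(f)}$. □

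*Proof of (b)* Let $\mathscr E$ be the Banach space of smooth functions on $\mathbb R^n$ with finite norm $\sup_{\alpha,x}|\partial^\alpha u(x)|/M_{|\alpha|}$. Maps in $\mathscr E^m$ restrict to members of $C^M$. Cubes and boxes below are closed and have nonempty interior.

*Plateau functions.* Every cube supports a function $\chi\in\mathscr E$ with $0\leqslant\chi\leqslant1$ such that $\{\chi=1\}$ is a box. To see this, put $a_0=\eta$ and $a_j=\min\{\eta,2M_{j-1}/M_j\}$. This sequence is nonincreasing, and its sum tends to $0$ with $\eta$. By [11, Theorem 1.3.5] there is a smooth $u\geqslant0$ of integral $1$, supported in $[0,\sum a_j]$, with
$$|u^{(k)}|\leqslant\frac{2^k}{a_0\cdots a_k}\leqslant C_\eta M_k .$$
The last inequality holds because $a_j=2M_{j-1}/M_j$ for all large $j$. Convolve $u$ with the indicator of an interval of length $2\sum a_j$, and multiply translates in the $n$ coordinates. The product lies in $\mathscr E$ because $M_iM_j\leqslant M_{i+j}$.

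Adding a large multiple of $(\chi,\dots,\chi)$ shows that $C^M$ is Pareto rich. The first assertion now follows from Theorem 3.

*Strict localization is impossible.* Suppose that an algorithm achieves it. Fix cubes $L,R\subseteq W$ at distance $3\rho>0$. Components after the second will be zero, and we omit them.

A *state* consists of a map $f\in\mathscr E^2$, cubes $\Lambda_L\subseteq L$ and $\Lambda_R\subseteq R$ on which $f$ vanishes, and a number $a>0$, such that
$$\theta_{op}(f)\subseteq L,\qquad(1,0)\in f(W),\qquad f_1\leqslant-a\ \text{ wherever }f_2>0 .$$
An initial state is given by $f=(\chi,0)$, with $\chi$ supported in a small cube of $L$. Round $j$ turns a state into a new one in three steps.

1. Run the algorithm on $f$ up to a time $k$, later than all times chosen before, at which $S_k$ lies within distance $\rho$ of $L$. Choose disjoint cubes $Q_L,\Lambda'_L\subseteq\Lambda_L$ and $Q_R,\Lambda_R'\subseteq\Lambda_R$ containing none of the first $k$ samples.

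2. In each of $Q_L$ and $Q_R$, take a plateau function $\chi$ and a second one $\beta$ supported in $\{\chi=1\}$, and add $(-a'\chi,b\beta)$ to $f$. Use the same numbers $0<a'<a$ and $b>0$ in both cubes, so small that the total change has norm at most $2^{-j}$. Call the result $f^+$.

   The value $z=(-a',b)$ is taken on a box in $Q_L$ and on a box in $Q_R$. It is non dominated, since a value with positive second component either has first component at most $-a$, or equals $(-a',tb)$ with $t\leqslant1$. So $\theta_{op}(f^+)$ meets $R$. Run the algorithm on $f^+$ up to a time $k'>k$ at which $S_{k'}$ has a point within distance $\rho$ of $R$.

3. Shrink $\Lambda'_L$ and $\Lambda'_R$, and choose a cube $Q\subseteq Q_L\cap\{f^+=z\}$, so that these three cubes contain none of the first $k'$ samples. Add $(0,c\gamma)$, where $\gamma$ is a plateau function in $Q$ and $c>0$ makes the norm of the change at most $2^{-j}$. Call the result $f^{++}$.

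Every value of $f^{++}$ on $Q_R$ is dominated by $(1,0)$ or by $(-a',b+c)$. The other points outside $L$ keep the values they had under $f$. They remain dominated, because $f(W)\subseteq f^{++}(W)$: we changed $f$ only where it vanished, and $0$ is still attained on $\Lambda_L'$. Thus $f^{++}$, $\Lambda'_L$, $\Lambda_R'$ and $a'$ form a state.

The maps converge in $\mathscr E^2$ to a map $f^\infty$. At each chosen time, all later changes are supported in a finite union of cubes containing none of the samples taken so far. So $f^\infty$ agrees with the current map on an open set containing those samples, and it produces the same output at that time.

In every round, therefore, the run on $f^\infty$ has $d_{\mathscr H}(S_k,S_{k'})\geqslant\rho$. Its outputs do not converge, which is a contradiction.

*The topology cannot be identified.* Suppose that an algorithm identifies it. Consider maps $(u,0,\dots,0)$, whose Pareto set is $\operatorname{argmax}u$, and start from $u=0$ and $\Lambda=W$.

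In round $j$, run the algorithm up to a new, later time at which its output is homeomorphic to $\operatorname{argmax}u$. Shrink the cube $\Lambda\subseteq\operatorname{argmax}u$ so that it avoids the samples. Add to $u$ a function $c\chi$ if $j$ is odd, and $c(\chi+\chi')$ if $j$ is even. Here $\chi,\chi'$ are plateau functions with disjoint supports in $\Lambda$, and $c>0$ makes the norm of the change at most $2^{-j}$. The new set of maximizers is one box or two disjoint boxes. Take the next $\Lambda$ inside it.

As before, the limit map reproduces the outputs at all chosen times. They are infinitely often connected and infinitely often disconnected, so they are not eventually homeomorphic to any fixed set. □

Since $C^M\subseteq C^\infty$, part (b) shows that Theorem 9 cannot be extended to all smooth maps. It also shows that the non dominated subsets of a dense sample do not always strictly localize the Pareto set, contrary to an assertion in the proof of [14, Theorem 8]. The statement of that theorem, which concerns seeing, is not affected.

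## 7 Conclusions

Dense sampling is forced on every member of a class exactly when the class is Pareto rich. For continuous tame maps and generic smooth maps, it is also enough to recover the global Pareto set, its topology and its position in the domain. On regular Denjoy–Carleman classes with at least two objectives, such a recovery is possible for every member exactly in the quasianalytic case, and then no dense sampling is needed.

Proposition 5 used only that the four sets are given by formulas. Its proof applies unchanged to any finite list of such sets, for instance to weak Pareto optima, or to Pareto optima under constraints given by further components of $f$.

Two questions remain open. The first is the rate of convergence in Theorem 9 for degenerate maps. The second is whether the selection in Algorithm 1 can be replaced by a practical procedure based on simplicial subdivision.
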